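\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{algorithm, algorithmic, enumerate, booktabs, amsmath, amssymb, amsthm, hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Block}{\mathrm{Block}}
\newcommand{\Race}{\mathrm{Race}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Prediction Error Is Time Horizon in Smoothed Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{\textit{Keywords ---}} online algorithms, untrusted predictions, metrical task systems, competitive analysis

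\begin{abstract}
We study how much an inaccurate prediction is worth in online optimization with switching costs. When the predicted decisions have total error $\eta$ times the optimal cost, the known competitive ratios grow linearly in $\eta$ until they reach the ratio available without predictions. We characterize the optimal dependence on $\eta$, up to a universal constant, for \emph{every} metric space and \emph{every} class of hitting costs: it is the competitive ratio $N(\eta)$ of the same problem without predictions on instances that last only $\eta$ rounds. Under a regularity condition that is automatic when $N$ is unbounded, one algorithm attains this ratio for all $\eta$ simultaneously, without knowing $\eta$. The algorithm is randomized in general and deterministic for convex costs, and it can be made $(1+\delta)$-consistent at the price of a factor depending only on $\delta$. Two dichotomies follow. For non-convex costs, the optimal ratio is $\OO(\log^2\eta)$ in every doubling space, including every finite-dimensional normed space, and is linear in every other metric space. For convex costs in a Banach space, it is sublinear exactly when the space is superreflexive, and it is $\Theta(\sqrt{\eta})$ in infinite-dimensional Hilbert space. We also obtain tight characterizations for $\alpha$-polyhedral costs and for predictions that arrive once every $k$ rounds.
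\end{abstract}

\section{Introduction}

In smoothed online optimization on a metric space $(X,d)$, each round $t$ reveals a hitting cost $f_t:X\to[0,\infty]$. The decision maker then selects a point $x_t$ and is charged $f_t(x_t)+d(x_t,x_{t-1})$. Following Antoniadis et al.\ \cite{ACEPS} and Rutten, Christianson, Mukherjee and Wierman \cite{RCMW}, we suppose that a black box supplies an untrusted prediction $\tilde x_t$ of the optimal decision. Performance is described by a curve $\CR(\eta)$: the competitive ratio when the total distance from the predictions to the optimal decisions is at most $\eta$ times the optimal cost.

Much is known about the two ends of this curve, the consistency $\CR(0)$ and the robustness $\CR(\infty)$ \cite{RCMW,CHW,CSW}. A learned predictor operates between them. Moreover, $\eta$ can be large even for a good predictor. Its errors accumulate in every round, including the many rounds in which the optimal solution pays almost nothing.

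In this middle range, the available guarantees for smoothed online optimization come from following the predictions, which gives $1+\OO(\eta)$, or from ignoring them. Linear growth is unavoidable on large uniform metrics, while a specialized algorithm achieves $\OO(\log\eta)$ for caching \cite{ACEPS}. Sadek and Eli\'a\v{s} \cite{SE} single out sublinear bounds for other task systems as an open problem. This raises a general question: \emph{which property of an online problem determines its optimal curve?}

The setting of \cite{RCMW} contains a hint. The hitting costs there are $\alpha$-polyhedral, meaning that they grow with slope at least $\alpha$ away from their minimizers. The minimizers are then themselves predictions, with error $\eta\le1/\alpha$. There is a second source of free predictions: if the instance lasts $n$ rounds, the starting point is a prediction with error $\eta\le n$. We show that this trivial predictor is essentially the worst one, so that $\eta$, $1/\alpha$ and $n$ are interchangeable.

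\medskip\noindent\textbf{Main contributions.}
Let $N(n)$ be the optimal competitive ratio, without predictions, on instances with at most $n$ rounds. We make four contributions.

\emph{First}, we introduce the algorithm \emph{Adaptive Horizon Restarts} (AHR). For every metric space and class of hitting costs that satisfy the regularity condition of Definition~\ref{def:horizon}, every algorithm $\mathcal A$ and every $\eta\ge1$,
\begin{equation}
\CR_{\mathrm{AHR}}(\eta)\le \OO(1)\cdot N(\eta)\qquad\text{and}\qquad \CR_{\mathcal A}(\eta)\ge N(\eta),
\end{equation}
with a universal constant (Corollary~\ref{cor:main}). The lower bound holds even if $\mathcal A$ knows $\eta$, whereas AHR does not know it. Theorems~\ref{thm:main} and~\ref{thm:lower} give a version that needs no regularity. The upper bound survives if the error of each round is capped at the optimal cost. In particular, if $n$ predictions are arbitrarily wrong and the rest are exact, the ratio is $\OO(N(n))$, however long the instance is. The main difficulty is to adapt to the unknown $\eta$ while losing only a constant factor.

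\emph{Second}, we use this equivalence to determine when the linear bound can be beaten (Theorems~\ref{thm:nonconvex} and~\ref{thm:convex}). The optimal growth as $\eta\to\infty$ is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Hitting costs & Space & Optimal $\CR(\eta)$\\
\midrule
non-convex & normed, dimension $D$ & $\Omega(\log\eta)$ and $\OO(D^2\log^2\eta)$\\
non-convex & any metric space that is not doubling & $\Theta(\eta)$\\
convex & infinite-dimensional Hilbert space & $\Theta(\sqrt\eta)$\\
convex & infinite-dimensional $L_p$, $1<p<\infty$ & $\Theta_p(\eta^{1-1/\max\{p,2\}})$\\
convex & any Banach space that is not superreflexive & $\Theta(\eta)$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Third}, we show that the optimal curve is compatible with $(1+\delta)$-consistency for each fixed $\delta>0$ (Theorem~\ref{thm:consistent}). Exact consistency forces linear growth, even for convex costs on the line.

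\emph{Fourth}, we return to two models from \cite{RCMW}. For $\alpha$-polyhedral costs in any Banach space, convex or not, the optimal ratio is $\Theta(N(\min\{\eta,1/\alpha\}))$ (Theorem~\ref{thm:poly}). If predictions arrive only once every $k$ rounds, it is $\Theta(N(k(1+\eta)))$ (Proposition~\ref{prop:frugal}).

\section{Model Description}

A \emph{problem} consists of a metric space $(X,d)$ and a class $\F$ of lower semicontinuous functions $X\to[0,\infty]$, none of them identically $\infty$. This covers convex and non-convex function chasing and other metrical task systems. By a \emph{request} for a closed set we mean the function that is $0$ on the set and $\infty$ elsewhere.

An \emph{instance} is a starting point $x_0\in X$ together with $f_1,\dots,f_T\in\F$. For a trajectory $y=(y_1,\dots,y_T)$, with $y_0=x_0$, and an interval $I$ of rounds, put
\[
\cost_I(y):=\sum_{t\in I}\big(f_t(y_t)+d(y_t,y_{t-1})\big),\qquad \Opt_t:=\inf_y\cost_{[1,t]}(y).
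\]
We write $\cost(y):=\cost_{[1,T]}(y)$ and $\Opt:=\Opt_T$. Three elementary facts are used throughout.
\begin{enumerate}[(F1)]
\item Every trajectory satisfies $d(y_t,x_0)\le\cost(y)$.
\item An interval of rounds in $[1,t]$, viewed as an instance started at $x_0$, has optimum at most $\Opt_t$.
\item If $\Opt_t=0$, then staying at $x_0$ is free through round $t$.
\end{enumerate}
The first two follow from the triangle inequality, and the third from lower semicontinuity.

An online algorithm sees $f_t$ before choosing $x_t$ and does not know $T$. It may be randomized, in which case its decisions are random variables with separable range and the adversary is oblivious. We place no limit on computation. If $X$ is a Banach space and the costs are convex, then playing $\E x_t$ is a deterministic online algorithm that is no more expensive, by Jensen's inequality. All our upper bounds are therefore deterministic in the convex case.

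\subsection{Untrusted Predictions}

The prediction $\tilde x_t\in X$ is revealed along with $f_t$.

\begin{definition}\label{def:accuracy}
The predictions are \textbf{$\eta$-accurate} if $\Opt$ is the infimum of $\cost(y)$ over the trajectories $y$ that satisfy
\begin{equation}\label{eq:accuracy}
\sum_{t=1}^T d(y_t,\tilde x_t)\le\eta\cost(y).
\end{equation}
All predictions are $\infty$-accurate. The \textbf{competitive ratio} $\CR(\eta)$ of an algorithm is the least $\rho\ge1$ such that $\E\cost(x)\le\rho\,\Opt$ for all instances and all $\eta$-accurate predictions. The algorithm is \textbf{$(1+\delta)$-consistent} if $\CR(0)\le1+\delta$, and \textbf{$\zeta$-robust} if $\CR(\infty)\le\zeta$.
\end{definition}

In particular, predictions are $\eta$-accurate when an optimal trajectory satisfies \eqref{eq:accuracy}, which is the definition in \cite{RCMW}. Our wording avoids assuming that the optimum is attained. No additive constant is allowed in the competitive ratio.

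\subsection{Defining the Finite-Horizon Ratio}

\begin{definition}\label{def:horizon}
For $n\in\{1,2,\dots,\infty\}$, a \textbf{$(\rho,n)$-algorithm} is an algorithm without predictions that satisfies $\E\cost(x)\le\rho\,\Opt$ on all instances with at most $n$ rounds, from every starting point. Let $N(n)$ be the infimum of the $\rho\ge1$ for which one exists. The problem is \textbf{regular} if $N(\infty)=\lim_{n\to\infty}N(n)$.

A nondecreasing function $h:\N\to[1,\infty)$ is \textbf{attainable} if there is an $(h(n),n)$-algorithm for each $n$ and, in case $h$ is bounded, also a $(\sup h,\infty)$-algorithm.
\end{definition}

For real $s\ge1$ we write $N(s):=N(\lfloor s\rfloor)$. For finite $n$ the value $N(n)$ is finite, by \eqref{eq:ftp} below with $\tilde x_t=x_0$. Every problem with unbounded $N$ is regular, and for a regular problem $2N$ is attainable. Running a $(\rho,n)$-algorithm, returning to $x_0$ and running it again shows, by (F1) and (F2), that
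\begin{equation}\label{eq:doubling}
N(2n)\le3N(n).
\end{equation}

\subsection{Warmup: Known Accuracy}

If $\eta$ is known, periodic restarts suffice. Synchronizing periodically is an idea used in \cite{LGW} with the minimizers and in \cite{EFKR,SE} with advice.

\begin{lemma}\label{lem:warmup}
Given a $(\rho,n)$-algorithm with $\rho\ge1$ and $n<\infty$, there is an algorithm with $\CR(\eta)\le4\rho(1+\eta/n)$.
\end{lemma}

\begin{proof}
Draw $U$ uniformly from $\{1,\dots,n\}$. Start the given algorithm at $\tilde x_0:=x_0$, and after each round $s\equiv U\pmod n$ restart it at $\tilde x_s$. Fix a trajectory $y$. For the run that starts after round $s$ and covers the rounds $I$, put $g:=d(y_s,\tilde x_s)+\cost_I(y)$. The optimum of $I$ from $\tilde x_s$ is at most $g$. Going from $y_s$ to $\tilde x_s$, executing the run, returning to $\tilde x_s$ and rejoining $y$ therefore costs at most $2g+2\rho g\le4\rho g$ in expectation. Sum over the runs. Each round is followed by a restart with probability $1/n$, which gives the bound.
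\end{proof}

\section{Main Results}

Lemma~\ref{lem:warmup} gives the right order when $n\approx\eta$. For much smaller $n$ its bound is linear in $\eta$, and for much larger $n$ it ignores the quality of the predictions. One could run all choices of $n$ and combine them. However, general methods for combining $m$ online algorithms lose either a factor that grows with $m$ or an additive term proportional to the diameter \cite{ACEPS}. Both quantities are unbounded here.

We avoid this loss by confining each candidate to a ball around $x_0$, with radii that form a geometric sequence. Switching among the candidates then resembles moving on a star of small total length, where the number of leaves does not matter.

Fix an attainable $h$. A \emph{level} is an integer $i$ with $2^i\ge h(1)$. Let $n_i:=\sup\{n:h(n)\le2^i\}$, which may be infinite, and let $\mathcal A_i$ be a $(2^i,n_i)$-algorithm. AHR uses two subroutines.

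\medskip\noindent\textbf{The candidate $\Block(i,c)$.}
This subroutine is launched at $x_0$ in some round and is defined as long as $\Opt_t\le c$. It divides the rounds from its launch onward into blocks of length $n_i$. Each block has an \emph{anchor} $z$. The first anchor is $x_0$. Each later anchor is one of the predictions of the preceding block, chosen to minimize the radius of the smallest closed ball around it that contains more than half of those predictions, counted with multiplicity.

A round $t$ is \emph{trusted} if $d(z,x_0)\le2^{i+1}c$ and the rounds of the current block up to and including $t$, started at $z$, have optimum at most $c$. The trusted rounds form an initial segment of the block. They are served by a new copy of $\mathcal A_i$ started at $z$. The rest of the block is served by a new copy started at $x_0$.

\medskip\noindent\textbf{The combiner $\Race(\mathcal E,b)$.}
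Here $\mathcal E$ is a family of candidates and $b$ is a budget. All candidates are launched, in simulation, in the first unserved round. The candidate $a=\Block(i,c)$ is \emph{alive} in round $t$ if $\Opt_t\le c$ and its expected cost $L_a(t)$, from its launch through round $t$, is at most $140b$. Put $r_a:=3\cdot2^ic$, and draw independent exponential variables $Z_a$ of mean one. In each round, the combiner copies the decision of the living candidate with the smallest score
\[
L_a(t)-r_aZ_a.
\]
When a round arrives in which no candidate is alive, the call returns to $x_0$ and leaves that round unserved. Such intermediate moves are used only for accounting, since skipping them cannot increase the cost.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Throughout, $t$ denotes the first unserved round. Stop when the input ends.
\STATE Stay at $x_0$ while $\Opt_t=0$; then set $B\leftarrow\Opt_t$
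\LOOP
  \STATE $\Race(\{\Block(i,B/4^i): i\text{ a level},\ B/4^i\ge\Opt_t\},\,B)$ \label{line:first}
  \STATE $S\leftarrow0$, $c\leftarrow0$
  \WHILE{$S\le B$}
    \IF{$\Opt_t>c$}
      \STATE $c\leftarrow2^{\lceil\log_2\Opt_t\rceil}$, \ $b\leftarrow c$
    \ELSE
      \STATE $b\leftarrow2b$
    \ENDIF
    \STATE $S\leftarrow S+b$
    \STATE \textbf{if} $S\le B$ \textbf{then} $\Race(\{\Block(i,c): i\text{ a level},\ 2^ic\le b\},\,b)$ \label{line:second}
  \ENDWHILE
  \STATE $B\leftarrow2B$
\ENDLOOP
\end{algorithmic}
\caption{Adaptive Horizon Restarts (AHR)}
\label{alg:main}
\end{algorithm}

An iteration of the outer loop of Algorithm~\ref{alg:main} is a \emph{phase}, and $B$ is a guess of the total cost we can afford. The two calls address different obstacles. Early on, $\Opt_t$ may be tiny compared with the cost of the trajectory that the predictions describe. The candidates must then be allowed far from $x_0$, and we cannot afford to recall them whenever $\Opt_t$ doubles. Line~\ref{line:first} covers this whole period in one call, with radii that \emph{decrease} in the level. Later, $\Opt_t$ is large enough that $\mathcal A_i$ itself may wander outside these balls. Line~\ref{line:second} then uses radii that \emph{increase} in the level, and it restarts when $\Opt_t$ passes a power of two.

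\subsection{Bounding the Competitive Ratio}

\begin{theorem}\label{thm:main}
There is a universal constant $K$ with the following property. Consider any problem and any attainable $h$. For every instance, every prediction sequence, every trajectory $y$ and every integer $n\ge1$ such that
\begin{equation}\label{eq:capped}
\sum_{t=1}^T\min\{d(y_t,\tilde x_t),\cost(y)\}\le n\cost(y),
\end{equation}
the expected cost of AHR is at most $K\,h(n)\cost(y)$. In particular, $\CR(\eta)\le K\,h(\lceil\eta\rceil)$ for all $0<\eta<\infty$, and $\CR(\infty)\le K\sup h$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It gives $K=2\cdot10^5$, which we have not tried to optimize. The trajectory $y$ need not be optimal, so it is enough that the predictions are close to \emph{some} cheap solution. Also, each round contributes at most $\cost(y)$ to the left side of \eqref{eq:capped}, so an arbitrarily bad prediction raises $n$ by at most one.

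\subsection{A Lower Bound}

The converse is short. For uniform metrics, the same observation underlies Theorem~9 of \cite{ACEPS}.

\begin{theorem}\label{thm:lower}
Every algorithm satisfies $\CR(\eta)\ge N(\eta)$ for $1\le\eta\le\infty$. Moreover, if $\CR(n)$ is finite for all $n\in\N$, then $n\mapsto\CR(n)$ is attainable.
\end{theorem}

\begin{proof}
Supply the predictions $\tilde x_t=x_0$. By (F1), they are $n$-accurate on every instance with at most $n$ rounds. This gives a single algorithm without predictions that is a $(\CR(n),n)$-algorithm for every $n$.
\end{proof}

Thus, up to the factor $K$, the achievable curves are exactly the attainable functions. Taking $h=2N$ and using \eqref{eq:doubling} gives the following.

\begin{corollary}\label{cor:main}
For every regular problem, AHR satisfies $\CR(\eta)\le6K\,N(\eta)$ for all $1\le\eta\le\infty$ simultaneously. No algorithm has $\CR(\eta)<N(\eta)$ for any such $\eta$.
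\end{corollary}

\subsection{Non-Convex and Convex Hitting Costs}

It remains to estimate $N$, a task that involves no predictions. Recall that $X$ has \emph{doubling dimension} at most $D$ if every ball can be covered by $2^D$ balls of half its radius, and is \emph{doubling} if this holds for some finite $D$. A $D$-dimensional normed space has doubling dimension $\OO(D)$. Each upper bound in the next two theorems is achieved by one algorithm for all $\eta\ge2$.

\begin{theorem}\label{thm:nonconvex}
Let $\F$ consist of all lower semicontinuous hitting costs on $X$.
\begin{enumerate}[(i)]
\item If $X$ has doubling dimension at most $D$, where $D\ge1$, then AHR achieves $\CR(\eta)=\OO(D^2\log^2\eta)$.
\item If $X$ is not doubling, then every algorithm has $\CR(\eta)\ge\lfloor\eta\rfloor/4$.
\item If $X$ is a nonzero normed space, then every algorithm has $\CR(\eta)=\Omega(\log\eta)$.
\end{enumerate}
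\end{theorem}

In fixed dimension, randomization therefore improves the linear bound exponentially, without any convexity, growth or diameter assumption. In infinite dimension, convexity takes over this role. Recall that a Banach space is \emph{superreflexive} if it has an equivalent uniformly convex norm.

\begin{theorem}\label{thm:convex}
Let $\F$ consist of all lower semicontinuous convex hitting costs on a Banach space $X$.
\begin{enumerate}[(i)]
\item If $X$ is superreflexive, then a deterministic algorithm achieves $\CR(\eta)=\OO_X(\eta^{1-1/q})$ for some $q<\infty$. One can take $q=2$ in Hilbert space and $q=\max\{p,2\}$ in $L_p$ for $1<p<\infty$. In these spaces the constants do not depend on the dimension, and the rates are optimal if the dimension is infinite.
\item If $X$ is not superreflexive, then every algorithm has $\CR(\eta)\ge\lfloor\eta\rfloor/4$.
\end{enumerate}
\end{theorem}

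Infinite-dimensional Hilbert space admits no competitive algorithm without predictions. The rate $\sqrt\eta$ thus cannot come from combining the predictions with a robust algorithm, which is the approach of earlier work. Both theorems are proved in Appendix~\ref{app:geometry}.

\subsection{Achieving Near-Perfect Consistency}

For small $\eta$, following the predictions is better than AHR. The two can be merged by the kind of randomized combination introduced in \cite{CSW}.

\begin{theorem}\label{thm:consistent}
For every problem, every attainable $h$ and every $0<\delta\le1$, there is an algorithm with
\[
\CR(\eta)\le\min\big\{(1+\delta)(1+4\eta),\ 7Ke^{12/\delta}\,h(\max\{1,\lceil\eta\rceil\})\big\}\qquad\text{for all }\eta\ge0,
\]
where $h(\infty):=\sup h$.
\end{theorem}

The proof is in Appendix~\ref{app:consistent}. The restriction $\delta>0$ is necessary, as a variant of the one-dimensional example in \cite{RCMW} shows. Let $X=\R$, $x_0=0$, $\eta>1$, $f_1(x)=|x-1|/\eta$ and $\tilde x_1=1$. If the second round requests $\{1\}$ and $\tilde x_2=1$, the predictions are perfect, so a $1$-consistent algorithm must play $x_1=1$. If the instance instead ends after one round, then $\Opt=1/\eta$ and the prediction is $\eta$-accurate. Hence $\CR(\eta)\ge\eta$.

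\subsection{Polyhedral Hitting Costs}

A function $f_t$ is \emph{globally $\alpha$-polyhedral} if it has a minimizer $v_t$ such that $f_t(x)\ge f_t(v_t)+\alpha\|x-v_t\|$ for all $x$. This assumption is worth as much as a $(1/\alpha)$-accurate predictor, and no more.

\begin{theorem}\label{thm:poly}
Let $X$ be a Banach space, let $\F$ be the class of all lower semicontinuous costs or of all lower semicontinuous convex costs, and let $N$ be its finite-horizon ratio. For $0<\alpha\le1$, restrict $\F$ to its globally $\alpha$-polyhedral members. The optimal competitive ratio of the restricted problem is
\[
\Theta\big(N(\min\{\eta,1/\alpha\})\big)\qquad\text{for }1\le\eta\le\infty.
\]
The constants are universal, and one algorithm attains the bound for all $\eta$.
\end{theorem}

The proof, in Appendix~\ref{app:poly}, exhibits an attainable function of this order, so Theorem~\ref{thm:consistent} applies as well. For the non-convex problem of \cite{RCMW} in dimension $D$, we obtain a randomized algorithm that is $(1+\delta)$-consistent and $e^{\OO(1/\delta)}D^2\log^2(2/\alpha)$-robust, for every $\alpha,\delta\in(0,1]$. For comparison, the dimension-free robustness bounds are $2^{\tilde{\OO}(1/(\alpha\delta))}$ for the deterministic algorithm of \cite{RCMW}, on its feasible region, and $2^{\OO(1/\delta)}/\alpha$ for the randomized algorithm of \cite{CSW} applied to the greedy algorithm of \cite{ZJLY}.

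\subsection{Infrequent Predictions}

\begin{proposition}\label{prop:frugal}
Let $k\ge2$. Suppose that predictions arrive only in rounds $k,2k,\dots$, and restrict the sum in \eqref{eq:accuracy} to these rounds. For every regular problem, the optimal competitive ratio is $\Theta(N(k(1+\eta)))$ for $0\le\eta<\infty$. The constants are universal, and one algorithm attains the bound for all $\eta$.
\end{proposition}

The corresponding bound in \cite{RCMW} is linear in $k$ and requires Lipschitz costs. The bound in \cite{SE} is $\OO(k(1+\eta))$ for all task systems. Proposition~\ref{prop:frugal}, proved in Appendix~\ref{app:frugal}, gives the correct order for each individual problem. For example, it is $\sqrt{k(1+\eta)}$ for convex costs in infinite-dimensional Hilbert space.

\section{Related Work}

Three lines of research meet in this paper.

\medskip\noindent\textbf{Online Optimization without Predictions.}
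Convex body chasing goes back to Friedman and Linial \cite{FL}. Its ratio in dimension $D$ is $\OO(D)$ \cite{AGGT,Sellke}, which Christianson \cite{Chr} recently showed to be optimal in every norm. In Euclidean space, \cite{AGGT,Sellke} also give the horizon-dependent ratio $\OO(\sqrt{D\log T})$. Theorem~\ref{thm:main} turns any such bound into a bound with $\eta$ in place of $T$. For $\alpha$-polyhedral costs, ratios of order $1/\alpha$ appear in \cite{CGW,ZJLY}, and a ratio $\OO(\alpha^{-1/2})$ for the convex Euclidean case is attributed to Y.~Lin in \cite{CHW}. Our estimates of $N$ rest on established tools: the hypercube lower bound \cite{FL,BKLLS} (see \cite{MG} for its finite-horizon form in $\ell_p$), work functions, and the task system bounds of \cite{BCLL,BCR}. Our contribution is the transfer of these estimates to prediction error.

\medskip\noindent\textbf{Online Algorithms with Untrusted Predictions.}
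Consistency and robustness were introduced in \cite{LV}. The action prediction model and the bound $1+4\eta$ are due to Antoniadis et al.\ \cite{ACEPS}, and Sadek and Eli\'a\v{s} \cite{SE} improved the bound to $1+2\eta$. The closest precedents for our result are the $\OO(\log\eta)$ caching algorithms in these two papers. They consult the predictor at geometrically spaced times and rely on the structure of marking phases. Trade-offs between consistency and robustness for smoothed online optimization are studied in \cite{RCMW,CHW,CSW}. Ali \cite{Ali} determines the optimal exponent for combining two algorithms.

\medskip\noindent\textbf{Online Learning and Robust Estimation.}
Our combiner is a version of Follow the Perturbed Leader, and we bound its switching cost using the memorylessness argument of Kalai and Vempala \cite{KV}. Giving each expert its own scale is familiar from multi-scale online learning \cite{BDHN}. The anchor is the metric median of Nemirovski and Yudin, in the form studied by Hsu and Sabato \cite{HS}. The new ingredients are the confinement of an arbitrary finite-horizon algorithm and the two-stage schedule that keeps the radii summable.

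\section{Concluding Remarks}

We have shown that predictions with error $\eta$ are worth as much as a promise that the instance ends after $\eta$ rounds, and that not knowing $\eta$ costs only a constant factor. Several questions remain. AHR uses offline optima and expected costs of simulated algorithms, and we make no claim about its running time. We do not know whether deterministic algorithms for non-convex problems can adapt to $\eta$ with a constant loss. Finally, we have not determined the exact power of the logarithm in Theorem~\ref{thm:nonconvex}, nor the best dependence on $\delta$ in Theorem~\ref{thm:consistent} for a given problem.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix the instance, the predictions, and $y$ and $n$ satisfying \eqref{eq:capped}. Write $C:=\cost(y)$ and $e_t:=d(y_t,\tilde x_t)$. By (F3), we may assume $0<\Opt\le C<\infty$. Let $\ell$ be the least level with $2^\ell\ge h(n)$, and put $\rho:=2^\ell$. Then $1\le\rho<2h(n)$ and $n_\ell\ge n$. For an interval $I$ define
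\[
W(I):=\cost_I(y)+\frac1{n_\ell}\sum_{t\in I}\min\{e_t,C\}.
\]
This quantity is additive over disjoint intervals, and $W([1,T])\le2C$ by \eqref{eq:capped}.

Anchors, trusted rounds and lifetimes of candidates are determined by the input. The same is therefore true of the entire schedule of calls in Algorithm~\ref{alg:main}. The theorem follows from one proposition about each subroutine.

\begin{proposition}[Candidates]\label{prop:block}
Let $t$ be a round of a run of $\Block(i,c)$ with $\Opt_t\le c$, and let $J$ be the rounds of the run through $t$.
\begin{enumerate}[(a)]
\item The decision in round $t$ satisfies $\E\,d(x_t,x_0)\le3\cdot2^ic$.
\item If $i=\ell$ and $C\le\rho c$, then the expected cost of the run on $J$ is at most $70\rho\,(c+W(J))$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Combiner]\label{prop:race}
For a finite family $\mathcal E$, the expected cost of $\Race(\mathcal E,b)$, including the return to $x_0$, is at most $420b+5\sum_{a\in\mathcal E}r_a$.
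\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Levels are nonnegative and $\Opt_t>0$ in every call, so all families are finite. In line~\ref{line:first}, the radii sum to at most $\sum_{i\ge0}3B/2^i=6B$. In line~\ref{line:second}, they sum to at most $6b$. By Proposition~\ref{prop:race}, each call costs at most $450$ times its budget. The budgets used in line~\ref{line:second} during a phase sum to at most $B$, so a phase costs at most $900B$. Every budget is at least the first positive value of $\Opt_t$, so each phase makes finitely many calls.

We claim that a phase with $B\ge24\rho C$ serves all remaining rounds.

Consider line~\ref{line:first}, and put $c_0:=B/\rho^2$, so that $C\le\rho c_0$. If $\Opt_t\le c_0$ when the call begins, then the family contains $\Block(\ell,c_0)$. By Proposition~\ref{prop:block}(b), as long as $\Opt_t\le c_0$ this candidate has expected cost at most
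\[
70\rho\,(B/\rho^2+2C)\le140B,
\]
so it stays alive. Consequently, every round left unserved by line~\ref{line:first} has $\Opt_t>c_0\ge C/\rho$. Each value of $c$ chosen in the inner loop thus satisfies $C\le\rho c$.

Fix such a value $c$, and let $J_c:=\{t:c/2<\Opt_t\le c\}$. Every iteration that uses $c$ begins in a round of $J_c$, and these iterations have $b=c,2c,4c,\dots$. Suppose that a call is made with $b\ge\rho(c+W(J_c))$. Its family contains $\Block(\ell,c)$, which stays alive to the end of $J_c$ by Proposition~\ref{prop:block}(b). The next iteration, if there is one, therefore changes $c$. It follows that every value of $b$ assigned while $c$ is in use is at most $2\rho(c+W(J_c))$, whether or not it leads to a call. These values sum to at most $4\rho(c+W(J_c))$.

The values of $c$ are distinct powers of two below $2\,\Opt\le2C$, and the intervals $J_c$ are disjoint. Hence, throughout the phase,
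\[
S\le4\rho\,(4C+2C)=24\rho C\le B.
\]
The inner loop is therefore never exited, which proves the claim.

The first value of $B$ is at most $C$, so the last is at most $48\rho C$. The total expected cost is at most $900\cdot96\,\rho C\le2\cdot10^5\,h(n)\,C$. The bounds on $\CR$ follow because \eqref{eq:accuracy} implies \eqref{eq:capped} with $n=\lceil\eta\rceil$, and \eqref{eq:capped} always holds with $n=T$.
\end{proof}

\subsection{Proof of the Candidate Bound}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Each copy of $\mathcal A_i$ receives at most $n_i$ rounds, and their optimum is at most $c$. For trusted rounds this holds by definition, and for the others by (F2). Each copy therefore has expected cost at most $2^ic$. It starts within distance $2^{i+1}c$ of $x_0$, so (a) follows from (F1).

For (b), let $I_1,\dots,I_k$ be the blocks of $J$, of which only the last may be incomplete, and let $z_j$ be the anchor of $I_j$. Put $q_0:=x_0$, and let $q_j$ be the position of $y$ in the last round of $I_j$. Let $\Gamma_j$ be the expected cost of starting at $q_{j-1}$, making the candidate's decisions on $I_j$, and then moving to $q_j$. By the triangle inequality, the expected cost of the run is at most $\sum_j\Gamma_j$.

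\emph{A bound for every block.} Both $q_{j-1}$ and $q_j$ lie within distance $C\le\rho c$ of $x_0$. Serving the trusted rounds, if any, as a round trip from $x_0$ through $z_j$ costs at most $2\cdot2\rho c+2\rho c$. Serving the other rounds as a round trip from $x_0$ costs at most $2\rho c$. Hence
\begin{equation}\label{eq:crude}
\Gamma_j\le10\rho c.
\end{equation}

\emph{A bound in terms of the error.} Let $j\ge2$, so that $n_\ell$ is finite and $I_{j-1}$ is complete. Let $\mu_j$ be the $(\lfloor n_\ell/2\rfloor+1)$-th smallest of the errors $e_t$ with $t\in I_{j-1}$, and put $u_j:=\mu_j+\cost_{I_{j-1}}(y)$. More than half of the predictions of $I_{j-1}$ lie within distance $u_j$ of $q_{j-1}$. The ball of radius $2u_j$ around any one of them contains them all. By the choice of the anchor, the ball of radius $2u_j$ around $z_j$ also contains more than half of the predictions. Two majorities intersect, so
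\[
d(z_j,q_{j-1})\le3u_j.
\]
Put $g_j:=3u_j+\cost_{I_j}(y)$. Then $g_j$ bounds $d(z_j,q_{j-1})$, $d(z_j,q_j)$ and the optimum of $I_j$ started at $z_j$. If $g_j\le c$, then $d(z_j,x_0)\le c+C\le2\rho c$ and all of $I_j$ is trusted, which gives $\Gamma_j\le2g_j+2\rho g_j$. If $g_j>c$, we use \eqref{eq:crude}. In both cases,
\begin{equation}\label{eq:fine}
\Gamma_j\le10\rho g_j.
\end{equation}

\emph{Summation.} At least $n_\ell/2$ rounds of $I_{j-1}$ have $e_t\ge\mu_j$, so
\[
\min\{\mu_j,C\}\le\frac2{n_\ell}\sum_{t\in I_{j-1}}\min\{e_t,C\}.
\]
By \eqref{eq:capped}, the right sides sum over $j$ to at most $2C$. Thus $\mu_j>C$ for at most two indices $j$. Apply \eqref{eq:crude} to these indices and to $j=1$. Every other $j$ has $u_j\le2W(I_{j-1})$ and hence $g_j\le6W(I_{j-1})+W(I_j)$. Applying \eqref{eq:fine} to them gives $\sum_j\Gamma_j\le30\rho c+70\rho W(J)$.
\end{proof}

\subsection{Proof of the Combiner Bound}

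\begin{proof}[Proof of Proposition \ref{prop:race}]
Number the rounds served by the call $1,\dots,\tau$. We may assume $\tau\ge1$. Let $\mathcal E_t$ be the set of candidates alive in round $t$, with $\mathcal E_0:=\mathcal E$ and $L_a(0):=0$. These sets decrease with $t$. Define
\[
s_a(t):=L_a(t)-r_aZ_a,\qquad M_t:=\min_{a\in\mathcal E_t}s_a(t),
\]
and let the \emph{leader} $\lambda_t$ be the almost surely unique minimizer. The sequence $M_t$ is nondecreasing. Since $M_\tau\le140b$ and $M_0\ge-\sum_ar_aZ_a$, we have
\begin{equation}\label{eq:potential}
\E[M_\tau-M_0]\le140b+\sum_ar_a.
\end{equation}

Call a maximal interval of rounds with the same leader a \emph{stint}. Route the combiner through $x_0$ between stints, and condition on the variables $Z_a$, which are independent of the candidates' own randomness. By Proposition~\ref{prop:block}(a), entering and leaving a stint of $a$ costs at most $2r_a$ in expectation. The remaining expected cost in round $t$ is
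\[
L_{\lambda_t}(t)-L_{\lambda_t}(t-1)=M_t-s_{\lambda_t}(t-1)\le M_t-M_{t-1},
\]
and these terms sum to at most $M_\tau-M_0$.

It remains to count stints. At most one stint of $a$ ends in the last round in which $a$ is alive. Every other stint ends because $a$ is \emph{overtaken} in some round $t$, meaning that $a\in\mathcal E_t$ and $\lambda_{t-1}=a\ne\lambda_t$. Fix $t$ and $a\in\mathcal E_t$. Overtaking is impossible unless $\mathcal E_{t-1}$ has another member, in which case we put
\[
G:=\min_{a'\in\mathcal E_{t-1}\setminus\{a\}}s_{a'}(t-1)-s_a(t-1),\qquad \Delta:=L_a(t)-L_a(t-1).
\]
Up to a null set, $G>0$ is the event $\lambda_{t-1}=a$. On this event $M_t-M_{t-1}\ge\min\{G,\Delta\}$, and overtaking requires $G\le\Delta$. Given the other perturbations, $G$ is a constant plus $r_aZ_a$. Its conditional density at $u$ is therefore at most $1/r_a$ times the conditional probability that $G>u$. Hence
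\[
r_a\Pr(a\text{ is overtaken in round }t)\le\int_0^\Delta\Pr(G>u)\,du
\le\E\big[(M_t-M_{t-1})\mathbf 1\{\lambda_{t-1}=a\}\big].
\]
Summing over $a$ and $t$ shows that entering and leaving stints costs at most $2\E[M_\tau-M_0]+2\sum_ar_a$. The total is at most $3\E[M_\tau-M_0]+2\sum_ar_a$, and \eqref{eq:potential} completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:nonconvex} and \ref{thm:convex}}\label{app:geometry}

By Theorems~\ref{thm:main} and~\ref{thm:lower}, it suffices to prove the stated bounds for $N(n)$. The upper bounds are unbounded functions of $n$, so twice each of them is attainable. We use the usual doubling reduction.

\begin{lemma}\label{lem:scale}
Suppose that for each $x_0$ and $r>0$, some algorithm has expected cost at most $Hr$ on all instances from $x_0$ with at most $n$ rounds and $\Opt<r$. Then there is an $(8H,n)$-algorithm.
\end{lemma}

\begin{proof}
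Stay at $x_0$ while $\Opt_t=0$. Afterwards, let $r$ be the least power of two exceeding $\Opt_t$. Whenever $r$ changes, return to $x_0$ and start the algorithm for the new $r$, which is valid by (F2). Each run costs at most $2Hr$, including its return. The values of $r$ sum to at most $4\,\Opt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
(i) Fix $x_0$ and $r$. In the ball of radius $r$ around $x_0$, choose a maximal set $P\ni x_0$ whose pairwise distances exceed $r/n$. The doubling property gives $|P|\le(4n)^D$. For $p\in P$ define the finite cost
\[
\hat f_t(p):=\inf_{x\in X}\big(f_t(x)+2d(x,p)\big).
\]
Rounding a trajectory of cost less than $r$ to $P$ adds at most $4r/n$ per round. The instance $\hat f$ on $P$ therefore has optimum at most $5r$. Conversely, given decisions $p_t\in P$, we play points $x_t$ with $f_t(x_t)+2d(x_t,p_t)\le\hat f_t(p_t)+r/n$. This costs at most $r$ more in total than the decisions $p_t$ cost on $\hat f$.

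By \cite{BCLL}, every task system on an $m$-point metric has a randomized algorithm with expected cost at most $\OO(\log^2m)\,\Opt$ plus a constant independent of the input. Take this algorithm on $P$, started at $x_0$, and let $\rho=\OO(D^2\log^2(2n))$ be its ratio. To remove the constant, observe that its expected cost minus $\rho\,\Opt$ has a finite supremum over inputs. Choose an input $\sigma$ that comes within $r$ of the supremum, and feed it to the algorithm as a fictitious prefix. The expected cost on the continuation $\hat f$ is at most
\[
r+\rho\big(\Opt(\sigma\hat f)-\Opt(\sigma)\big)\le r+\rho\,(r+5r).
\]
Reaching the algorithm's position after $\sigma$ costs at most $r$ more. Lemma~\ref{lem:scale} gives $N(n)=\OO(\rho)$.

(ii) We use the halving argument of \cite{ACEPS}. For every $n$, some ball, with center $x_0$ and radius $r$, cannot be covered by $2^n$ balls of radius $r/2$. It contains a set $P_0\ni x_0$ of $2^n$ points whose pairwise distances exceed $r/2$. In round $t\le n$, split $P_{t-1}$ into halves and request a uniformly random half $P_t$. In each round, the algorithm must move at least $r/2$ with probability $1/2$. Since $\Opt\le r$, we get $N(n)\ge n/4$.

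(iii) The space contains an isometric copy of $P=\{0,\dots,m-1\}$. By \cite{BCR}, the randomized $(m-1)$-server problem has ratio $\Omega(\log m)$ on every $m$-point metric, even with an additive constant. Tracking the unoccupied point shows that the same holds for serving requests $P_t\subseteq P$. We convert a $(\rho,3m^2)$-algorithm into a $(2\rho+2)$-competitive algorithm for this task, with unlimited horizon and an additive constant. This gives $N(3m^2)=\Omega(\log m)$.

Work in periods, each started at $0$. Within a period, define $w_0(x):=x$ and $w_t(x):=\min_{u\in P_t}(w_{t-1}(u)+|x-u|)$ on $P$. These functions are integer-valued and $1$-Lipschitz, and $w_t\ge w_{t-1}$ with equality on $P_t$. Let
\[
Q_t:=\{x\in P:\ w_t(x)<w_t(u)+|x-u|\text{ for all }u\ne x\}.
\]
Then $Q_0=\{0\}$, $Q_t\subseteq P_t$, and $w_t(x)=\min_{u\in Q_t}(w_t(u)+|x-u|)$. Requesting $Q_t$ in place of $P_t$ thus produces the same $w_t$.

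While $\min w_t\le2m$, pass the request $Q_t$ to the given algorithm if $w_t\ne w_{t-1}$, and otherwise stay in place. Staying is feasible because then $Q_{t-1}=Q_t\subseteq P_t$. Since $0\le w_t\le3m$, at most $3m^2$ requests are passed, and their optimum is at most $2m$. In the first round with $\min w_t>2m$, serve the request directly, return to $0$ and end the period. A period costs us at most $2m\rho+2m$, while every trajectory pays at least $m$ in a completed period.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
(i) Suppose that for some $q\ge2$ and $\kappa>0$,
\begin{equation}\label{eq:uc}
\Big\|\frac{x+x'}2\Big\|^q+\kappa\|x-x'\|^q\le\frac{\|x\|^q+\|x'\|^q}2\qquad\text{for all }x,x'\in X.
\end{equation}
This holds in Hilbert space with $q=2$ and $\kappa=1/4$, and in $L_p$ with $q=\max\{p,2\}$ and $\kappa$ depending only on $p$ \cite{BCL}. Every superreflexive space has an equivalent norm that satisfies \eqref{eq:uc} \cite{Pisier}, and renorming changes $N$ by at most a constant factor.

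Take $x_0=0$ and an instance with $T\le n$ and $\Opt<r$. Let $\mathcal B$ be the closed ball of radius $r$. The function $\psi(x):=\|x\|^q/(qr^{q-1})$ is $1$-Lipschitz on $\mathcal B$. Define the finite, convex, $1$-Lipschitz work functions
\[
w_0(x):=\|x\|,\qquad w_t(x):=\inf_{u\in\mathcal B}\big(w_{t-1}(u)+f_t(u)+\|x-u\|\big).
\]
Play the minimizer $x_t$ of $w_{t-1}+f_t+\psi$ on $\mathcal B$, which exists by weak compactness. Let $\Phi_t$ be the minimum value, and put $\Phi_0:=0$.

Since $\psi(x)+\|x-u\|\ge\psi(u)$ on $\mathcal B$, we have $w_t+\psi\ge\Phi_t$ there. Taking $u=x=x_t$ gives equality at $x_t$. Thus $x_t$ also minimizes $w_t+\psi$ on $\mathcal B$, with value $\Phi_t$, and this is true for $t=0$ as well. Evaluating $w_{t-1}+\psi$ at the midpoint of $x_{t-1}$ and $x_t$ and applying \eqref{eq:uc} now gives
\[
\Phi_t=f_t(x_t)+(w_{t-1}+\psi)(x_t)\ge f_t(x_t)+\Phi_{t-1}+\frac{2\kappa}{qr^{q-1}}\|x_t-x_{t-1}\|^q.
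\]
A trajectory of cost less than $r$ stays in $\mathcal B$, so $\Phi_T\le2r$. Summing over $t$ and using H\"older's inequality, our cost is at most $2r+(q/\kappa)^{1/q}n^{1-1/q}r$. Lemma~\ref{lem:scale} gives $N(n)=\OO(n^{1-1/q})$.

For the lower bounds we may assume that the algorithm is deterministic. In $\ell_p^n$, start at $0$. In round $t$, request the set of points whose first $t$ coordinates are $\sigma_1,\dots,\sigma_t$, where $\sigma_t\in\{-1,1\}$ is at distance at least one from the $t$-th coordinate of $x_{t-1}$. The algorithm pays at least $n$, while $\Opt\le n^{1/p}$ \cite{FL,BKLLS}. An infinite-dimensional $L_p$ contains $\ell_p^n$ isometrically. By Dvoretzky's theorem, every infinite-dimensional Banach space contains $\ell_2^n$ with distortion at most two. Placing the requests in these subspaces gives the matching rates.

(ii) By James \cite{James}, if $X$ is not superreflexive, then for every $m$ there are vectors $u_1,\dots,u_m$ and functionals $\varphi_1,\dots,\varphi_m$, all of norm at most one, with $\varphi_i(u_j)=1/2$ for $i\le j$ and $\varphi_i(u_j)=0$ for $i>j$. Take $m=2^n$, start at $0$, and maintain an interval of indices, initially $[1,m]$. In each round, split the interval into halves. The convex hulls of the two corresponding sets of vectors are at distance at least $1/2$, as witnessed by $\varphi_i$ for the first index $i$ of the right half. Request a hull at distance at least $1/4$ from the algorithm, and keep that half. One vector lies in all $n$ requests, so $\Opt\le1$ and $N(n)\ge n/4$.
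\end{proof}

\section{Proof of Theorem \ref{thm:consistent}}\label{app:consistent}

Put $\varepsilon:=\delta/3$. As in Follow the Prediction \cite{ACEPS,RCMW}, let $p_t$ minimize $f_t+2d(\cdot,\tilde x_t)$ to within a factor $1+\varepsilon$. If the infimum is zero, then $p_t=\tilde x_t$ attains it by lower semicontinuity. For every trajectory $y$,
\begin{equation}\label{eq:ftp}
\begin{aligned}
\cost(p)&\le\sum_t\big(f_t(p_t)+2d(p_t,\tilde x_t)+2d(\tilde x_t,y_t)+d(y_t,y_{t-1})\big)\\
&\le(1+\varepsilon)\Big(\cost(y)+4\sum_td(y_t,\tilde x_t)\Big).
\end{aligned}
\end{equation}
Since $(1+\varepsilon)^2\le1+\delta$, the theorem follows from \eqref{eq:ftp}, Theorem~\ref{thm:main} and the next lemma. Up to constants, the lemma is the guarantee of \cite{CSW}; see also \cite{Ali}. We include a short proof for arbitrary metric spaces.

\begin{lemma}
Let $A_t$ be the cost of $p$ through round $t$, and let $R_t$ be the expected cost of AHR through round $t$. There is an online algorithm with expected cost at most $\min\{(1+\varepsilon)A_T,\ 7e^{4/\varepsilon}R_T\}$.
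\end{lemma}

\begin{proof}
Let $\Lambda:=e^{4/\varepsilon}$, draw $U$ uniformly from $[0,1]$, and call the numbers $\Lambda^{j+U}$, $j\in\mathbb Z$, \emph{thresholds}. For $a>0$, let $\theta(a)$ be the largest threshold not exceeding $a$, and let $\Sigma(a)$ be the sum of all thresholds not exceeding $a$. Put $\theta(0)=\Sigma(0)=0$. Then $\E\Sigma(a)=a/\ln\Lambda=\varepsilon a/4$, and always $\Sigma(a)\le1.1a$.

Follow AHR in round $t$ if $\theta(A_t)>\theta(R_t)$, and follow $p$ otherwise. Condition on $U$, and let $[s,u]$ be a maximal interval in which we follow AHR. We can travel from $p_{s-1}$ to $x_0$, trace AHR from its beginning through round $u$, return to $x_0$, and trace $p$ to $p_u$. Compared with following $p$, this costs at most $2A_{s-1}+2R_u$ extra. Now
\[
\theta(A_{s-1})\le\theta(R_{s-1})\le\theta(R_s)<\theta(A_s)\le\theta(A_u)\qquad\text{and}\qquad\theta(R_u)<\theta(A_u).
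\]
Hence both $A_{s-1}$ and $R_u$ are below $\theta(A_u)$, and different intervals have different values of $\theta(A_u)$. The cost through any round $t$ is therefore at most $A_t+4\Sigma(A_t)$. Averaging over $U$ proves the first bound.

For the second, let $t$ be the last round in which we follow $p$, or $0$ if there is none. Then $A_t\le\Lambda R_t$. The rounds through $t$ cost at most $5.4A_t$, and the remaining rounds cost at most $A_t+R_T$. The total is at most $7\Lambda R_T$.
\end{proof}

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Let $m:=\lfloor1/\alpha\rfloor$, and let $N_\alpha$ be the finite-horizon ratio of the restricted problem.

\emph{Upper bound.} The function $2N(n)+n/m$ is unbounded, and hence attainable. Run AHR with this function and the predictions $\tilde x_t=v_t$. Every trajectory satisfies
\[
\sum_t\|y_t-v_t\|\le\frac1\alpha\sum_tf_t(y_t)\le2m\cost(y).
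\]
This algorithm needs no outside predictions. By Theorem~\ref{thm:main} and \eqref{eq:doubling}, its ratio on restricted instances of any length is at most $K(2N(2m)+2)\le8K\,N(m)$. Thus $h(n):=8K\,N(\min\{n,m\})$ is attainable for the restricted problem. A second application of Theorem~\ref{thm:main}, together with \eqref{eq:doubling}, gives the upper bound.

\emph{Lower bound.} By Theorem~\ref{thm:lower}, it suffices to show that $N(n)\le14N_\alpha(n)$ for $n\le m$. Given an unrestricted instance with at most $n$ rounds, put $F_t:=f_t+\alpha\|\cdot-x_0\|$. There is a point $u$ with $F_t(u)\le2\inf F_t$; if the infimum is zero, $u=x_0$ works by lower semicontinuity. Ekeland's variational principle \cite{Ekeland} provides a point $v_t$ with
\[
F_t(v_t)\le F_t(u)\qquad\text{and}\qquad F_t(x)+\alpha\|x-v_t\|\ge F_t(v_t)\quad\text{for all }x.
\]
The function $g_t:=F_t+2\alpha\|\cdot-v_t\|$ is therefore globally $\alpha$-polyhedral, and it is convex if $f_t$ is. Moreover,
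\[
f_t(x)\le g_t(x)\le F_t(x)+2\alpha\|x-x_0\|+2\alpha\|v_t-x_0\|\le3F_t(x)+2F_t(v_t)\le7F_t(x).
\]
By (F1) and $\alpha n\le1$, replacing each $f_t$ by $g_t$ multiplies the cost of any trajectory by at most $14$. Running a $(\rho,n)$-algorithm for the restricted problem on the functions $g_t$ thus gives a $(14\rho,n)$-algorithm for the unrestricted problem. \qed

\section{Proof of Proposition \ref{prop:frugal}}\label{app:frugal}

For the upper bound, run AHR and repeat the most recent prediction in the rounds that have none, using $x_0$ before round $k$. For every trajectory $y$, the completed predictions satisfy
\[
\sum_td(y_t,\tilde x_t)\le k\sum_jd(y_{jk},\tilde x_{jk})+k\cost(y).
\]
They are therefore $k(1+\eta)$-accurate, and Corollary~\ref{cor:main} applies.

For the lower bound, let $n:=k(\lfloor\eta\rfloor+1)-1\ge1$. An instance with at most $n$ rounds has at most $\lfloor\eta\rfloor$ rounds with a prediction. By (F1), always predicting $x_0$ is $\eta$-accurate, so $\CR(\eta)\ge N(n)$. Since $k(1+\eta)\le2(n+1)\le4n$, inequality \eqref{eq:doubling} gives $N(n)\ge N(k(1+\eta))/9$. \qed

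\end{document}
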